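\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dl}{\mathrm{d}}
\newcommand{\quo}{/\!\!/}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\smash{Step #1.}}}
\renewcommand{\subset}{\subseteq}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Aut}{Aut}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}[theorem]{Assumptions}

\begin{document}
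\title{A Strong Law or No Estimator at All: Fréchet Means in Orbit Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data that are determined only up to a group $G$ of symmetries are averaged by taking Fréchet means in an orbit space. We prove a dichotomy for all groups $G$ of orthogonal transformations of a separable Hilbert space. If $G$ is Roelcke precompact, then in the orbit space of every continuous isometric action of $G$ on a separable Hadamard space, $\alpha$-Fréchet mean sets are nonempty, compact, and obey the strong law of large numbers in one-sided Hausdorff distance. This needs a moment of order $\alpha-1$ for $\alpha>1$ and no moment for $\alpha\le1$. If $G$ is not Roelcke precompact, then one of these orbit spaces admits no consistent estimator, even for compactly supported distributions with a unique Fréchet mean. The positive part covers graphons with the invariant $L^2$-metric, which answers a question of Jaffe. As an application, consider $n$ unlabeled graphs on $N$ vertices, sampled at density $\rho$ from a nonzero $[0,1]$-valued random graphon, with $n\rho\to\infty$ and $N\rho\to\infty$. Their rescaled Fréchet means are consistent if and only if $N\rho^2\to\infty$.
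\end{abstract}

\section{Fréchet Mean Sets in Orbit Spaces}

Suppose that vectors $y_1,\dots,y_n$ in a Hilbert space are known only up to a group $G$ of orthogonal maps. To average them, one aligns them first, that is, one solves
\begin{equation*}
\min_{q}\ \min_{g_1,\dots,g_n\in G}\ \frac1n\sum_{i=1}^n\|q-g_iy_i\|^2\,.
\end{equation*}
Shapes are averaged in this way modulo rotations, signals modulo shifts, and networks modulo relabeling. We ask for which groups this procedure obeys a law of large numbers.

We call a metric space \emph{Polish} if it is complete and separable. Let $G$ act by isometries on a Polish space $\mc X$, and let $[x]$ be the closure of the orbit $Gx$. The \emph{orbit space}
\begin{equation*}
\mc X\quo G:=\{[x]\mid x\in\mc X\}\,,\qquad d([x],[y]):=\inf_{g\in G}d(x,gy)\,,
\end{equation*}
is again Polish \cite[section 2.1]{benyaacov16}. The problem above asks for a Fréchet mean in this space.

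Let $(\mc Q,d)$ be Polish, $o\in\mc Q$, and $\alpha>0$. Let $Y,Y_1,Y_2,\dots$ be independent and identically distributed in $\mc Q$, and let $0\le\epsilon_n\to0$. Following Schötz \cite{schoetz22}, we use the cost $\mathfrak c(y,q):=d(y,q)^\alpha-d(y,o)^\alpha$ and set
\begin{align*}
F(q)&:=\E[\mathfrak c(Y,q)]\,, & M&:=\argmin F\,,\\
F_n(q)&:=\frac1n\sum_{i=1}^n\mathfrak c(Y_i,q)\,, & M_n&:=\{q\in\mc Q\mid F_n(q)\le\inf F_n+\epsilon_n\}\,.
\end{align*}
The function $F$ is finite if $\alpha\le1$ or $\E[d(Y,o)^{\alpha-1}]<\infty$. The elements of $M$ are the \emph{$\alpha$-Fréchet means} of $Y$. When no power is named, $\alpha=2$. The one-sided Hausdorff distance is $d_\subset(B,B'):=\sup_{q\in B}\inf_{p\in B'}d(q,p)$.

\begin{definition}\mbox{ }
\begin{enumerate}[label=(\roman*)]
\item $\mc Q$ \emph{obeys the strong law} if $M$ is nonempty and compact and $d_\subset(M_n,M)\to0$ almost surely, for every $\alpha>0$, every $(\epsilon_n)$, and every $Y$ such that $\alpha\le1$ or $\E[d(Y,o)^{\alpha-1}]<\infty$.
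\item $\mc Q$ \emph{admits a consistent estimator} if there are measurable maps $\hat m_n\colon\mc Q^n\to\mc Q$ such that $\hat m_n(Y_1,\dots,Y_n)\to m$ in probability whenever $Y$ has compact support and exactly one Fréchet mean $m$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:weaker}
Property (ii) allows any procedure and asks for no rate and no uniformity. It follows from (i): take $\epsilon_n=1/n$ and let $\hat m_n$ be the first point of a fixed dense sequence that lies in $M_n$.
\end{remark}

\begin{definition}
A topological group $G$ is \emph{Roelcke precompact} if for every neighborhood $U$ of the identity there is a finite set $E\subset G$ with $G=UEU$.
\end{definition}

Compact groups are Roelcke precompact. So are the group $S_\infty$ of all permutations of $\N$, the group $\Aut(\lambda)$ of Lebesgue measure preserving bijections of $[0,1]$, and the orthogonal group $O(\mc H)$ of a separable Hilbert space, see \cite[section 2]{benyaacov16}. Throughout, $O(\mc H)$ carries the topology of pointwise convergence. The groups $\mathbb Z$ and $\R^s$ are not Roelcke precompact.

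Our main result, Theorem \ref{thm:dichotomy}, concerns an arbitrary subgroup $G$ of $O(\mc H)$ and its continuous isometric actions on separable Hadamard spaces (complete $\mathrm{CAT}(0)$ spaces). \emph{If $G$ is Roelcke precompact, all the resulting orbit spaces obey the strong law. If it is not, one of them admits no consistent estimator.} For a non-compact, locally compact, second countable group, the failure already occurs for square integrable signals with countably many channels modulo translation, see Theorem \ref{thm:lc}. Thus one may always divide by $O(\mc H)$ or $\Aut(\lambda)$, but not by $\mathbb Z$. The dichotomy is about all actions of a group together; a single action of $\mathbb Z$ may well be harmless.

Ziezold \cite{ziezold77} shows that accumulation points of empirical Fréchet means are Fréchet means, which leaves open whether there are any. Convergence in $d_\subset$ is shown in \cite{bhattacharya03,evans24,schoetz22} for \emph{Heine--Borel} spaces, in which closed bounded sets are compact. The moment conditions above are those of \cite[Corollaries 5.1 and 5.2]{schoetz22}. That article also allows a compactness assumption on the random sets $M_n$ in place of the Heine--Borel property, and points out that checking it can be as hard as proving convergence. Jaffe \cite{jaffe24} obtains the strong law for $\alpha\ge1$ in spaces with a suitable weak convergence, and shows that this class is closed under quotients by \emph{compact} groups. He names graphons with the invariant $L^2$-metric as an open case, because there the group is infinite-dimensional. Corollary \ref{cor:weak} settles it. Quotients of Wasserstein spaces by groups acting properly on a Heine--Borel base space are treated in \cite{quotient27}. On the negative side, \cite{hundrieser24} rules out \emph{uniformly} accurate estimation near distributions with several means, and \cite{devilliers17} shows that the Fréchet mean in an orbit space can differ from the template that generated the data. Our negative results concern pointwise consistency for the Fréchet mean itself. Means of unlabeled networks with a fixed number of vertices are studied in \cite{kolaczyk20}. In Theorem \ref{thm:network} the number of vertices grows.

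Section \ref{sec:det} contains the deterministic convergence result that we need. Section \ref{sec:orbit} proves the strong law in orbit spaces, and section \ref{sec:none} proves the converse. Section \ref{sec:net} treats networks. Two lemmas are deferred to appendix \ref{sec:aux}.

\section{Convergence of Minimizers for Deterministic Measures}\label{sec:det}

Let $(\mc Q,d)$ be Polish.

\begin{definition}
A sequence $(q_n)$ in $\mc Q$ has the \emph{profile} $\tau\colon\mc Q\to[0,\infty)$ if $d(q_n,y)\to\tau(y)$ for all $y\in\mc Q$.
\end{definition}

The functions $d(q_n,\cdot)$ are $1$-Lipschitz. Hence so is $\tau$, the convergence is uniform on compact sets, and every bounded sequence has a subsequence with a profile. A sequence with profile $\tau$ converges if and only if $\tau$ has a zero. In particular, it converges as soon as a subsequence does.

\begin{assumptions}\mbox{ }
\begin{itemize}
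\item \textsc{Dominance}: If a non-convergent sequence has the profile $\tau$ and $y_0\in\mc Q$, then there is $q\in\mc Q$ with $d(q,y)\le\tau(y)$ for all $y\in\mc Q$ and $d(q,y_0)<\tau(y_0)$.
\end{itemize}
\end{assumptions}

\begin{remark}\label{rem:dominance}
On \textsc{Dominance}:
\begin{itemize}
\item It holds vacuously in Heine--Borel spaces.
\item It holds in closed convex subsets of uniformly convex Banach spaces. Let $q$ be the weak limit of a subsequence. Then $\|q-y\|\le\tau(y)$, and equality at one $y$ would force that subsequence to converge in norm.
\item It holds in Hadamard spaces. Along a geodesic $\gamma$, a profile inherits the inequality
\begin{equation*}
\tau(\gamma_t)^2\le(1-t)\tau(\gamma_0)^2+t\tau(\gamma_1)^2-t(1-t)d(\gamma_0,\gamma_1)^2\,.
\end{equation*}
So minimizing sequences of $\tau$ are Cauchy, and $\tau$ has a minimizer $q$, the asymptotic center. Taking $\gamma_0=q$ and $t\to0$ gives
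\begin{equation}\label{eq:center}
\tau(y)^2\ge\tau(q)^2+d(q,y)^2\qquad\text{for all }y\,.
\end{equation}
If the sequence does not converge, then $\tau(q)>0$.
\end{itemize}
\end{remark}

\textsc{Dominance} is a slight weakening of the axioms in \cite{jaffe24}, and the next theorem is a variant of the continuity theorem there. We prove it because we need the weaker hypothesis and approximate minimizers. Write $F_\mu(q):=\int\mathfrak c(y,q)\,\mu(\dl y)$.

\begin{theorem}\label{thm:det}
Assume \textsc{Dominance} and $\alpha\ge1$. Let $\mu_n\to\mu$ weakly be probability measures on $\mc Q$ such that $\int d(y,o)^{\alpha-1}\mu_n(\dl y)\to\int d(y,o)^{\alpha-1}\mu(\dl y)$, all integrals being finite. If
\begin{equation}\label{eq:near}
\limsup_{n\to\infty}F_{\mu_n}(q_n)\le\inf F_\mu\,,
\end{equation}
then every subsequence of $(q_n)$ has a further subsequence that converges to a minimizer of $F_\mu$.
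\end{theorem}

\begin{proof}
\step{1} We show that $(q_n)$ is bounded. Write $s=d(y,o)$ and $r=d(q,o)$. The function $s^{\alpha-1}$ is uniformly integrable with respect to the tight family $(\mu_n)$. Choose $R\ge1$ with $\int_{s>R}s^{\alpha-1}\dl\mu_n\le1/(4\alpha)$ for all $n$. Then also $\mu_n(s>R)\le1/4$. By the triangle inequality and convexity,
\begin{equation*}
\mathfrak c(y,q)\ge|s-r|^\alpha-s^\alpha\ge-\alpha rs^{\alpha-1}\,.
\end{equation*}
Use the first bound for $s\le R$ and the second for $s>R$. For $r\ge2R$ we get
\begin{equation*}
F_{\mu_n}(q)\ge\tfrac34\bigl((r-R)^\alpha-R^\alpha\bigr)-\tfrac14r\,,
\end{equation*}
which tends to infinity with $r$. Since $\inf F_\mu\le F_\mu(o)=0$, \eqref{eq:near} gives $r_0:=\sup_nd(q_n,o)<\infty$.

\step{2} Given a subsequence, pass to a further one with a profile $\tau$. Then $\mathfrak c(\cdot,q_n)\to f:=\tau^\alpha-s^\alpha$ uniformly on compact sets, and $|\mathfrak c(\cdot,q_n)|\le\alpha r_0(s+r_0)^{\alpha-1}$. Tightness and uniform integrability yield $F_{\mu_n}(q_n)\to\int f\,\dl\mu$. Hence $\int f\,\dl\mu\le\inf F_\mu$.

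Suppose that this subsequence does not converge. Apply \textsc{Dominance} with $y_0$ in the support of $\mu$. The resulting $q$ has $\mathfrak c(\cdot,q)\le f$, with strict inequality near $y_0$. So $F_\mu(q)<\inf F_\mu$, which is absurd. Thus the subsequence has a limit $m$, and $F_\mu(m)=\int f\,\dl\mu\le\inf F_\mu$.
\end{proof}

\begin{corollary}\label{cor:slln}
A Polish space with \textsc{Dominance} obeys the strong law.
\end{corollary}

\begin{proof}
Let $\alpha\ge1$ and let $\mu$ be the law of $Y$. Theorem \ref{thm:det} with $\mu_n=\mu$ shows that $M$ is nonempty and compact. Almost surely, the empirical measures $\mu_n$ converge to $\mu$ weakly and with their moments of order $\alpha-1$. On this event $F_n(p)\to F(p)$ for all $p$. So every choice of $q_n\in M_n$ satisfies \eqref{eq:near}, and $d_\subset(M_n,M)\to0$ follows. For $\alpha<1$, apply the case $\alpha=1$ to the metric $d^\alpha$, which is again Polish and satisfies \textsc{Dominance}.
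\end{proof}

By Birkhoff's theorem, the same proof applies to stationary ergodic sequences $(Y_i)$.

\section{Strong Laws in Orbit Spaces}\label{sec:orbit}

Let $G$ act by isometries on a Polish space $\mc X$. It acts diagonally on $\mc X^k$, which we equip with the maximum metric. If $G$ is a topological group, the action is \emph{continuous} if all maps $g\mapsto gx$ are.

\begin{assumptions}\mbox{ }
\begin{itemize}
\item \textsc{OrbitHeineBorel}: For all $k\in\N$ and $x_1,\dots,x_k\in\mc X$, every bounded subset of the image of $Gx_1\times\dots\times Gx_k$ in $\mc X^k\quo G$ is totally bounded.
\end{itemize}
\end{assumptions}

This condition concerns only the relative positions of finitely many given objects. Neither $\mc X$, nor $G$, nor $\mc X\quo G$ has to be locally compact. Regts and Schrijver \cite{regts12} use a condition of this kind to extend the compactness theorem for graphons in the cut metric \cite{lovasz07} to weak metrics on other quotients of Hilbert spaces. Its link with Roelcke precompactness is known \cite[Theorem 2.4]{benyaacov16}. We recall the short argument.

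\begin{lemma}\label{lmm:rpc}
Every continuous isometric action of a Roelcke precompact group satisfies \textsc{OrbitHeineBorel}.
\end{lemma}

\begin{proof}
We show by induction on $k$ that the whole image is totally bounded. For $k=1$ it is a point. Let $A\subset Gx_1\times\dots\times Gx_{k-1}$ be finite and $\epsilon$-dense modulo $G$. Let $U$ be the symmetric neighborhood of all group elements that move $x_k$ and each $a\in A$ by less than $\epsilon$, and write $G=UEU$ with $E$ finite. Modulo $G$, every $k$-tuple is within $\epsilon$ of some $(a,ufu'x_k)$ with $a\in A$, $f\in E$, and $u,u'\in U$. This tuple is equivalent to $(u^{-1}a,fu'x_k)$, which is within $\epsilon$ of $(a,fx_k)$.
\end{proof}

\begin{theorem}\label{thm:orbit}
Assume \textsc{Dominance} for $\mc X$ and \textsc{OrbitHeineBorel} for the action. Then $\mc X\quo G$ satisfies \textsc{Dominance} and obeys the strong law.
\end{theorem}

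For a compact group one can extract limits of the aligning group elements. Here these may have no limit. Instead, we align a dense set of orbits all at once and take the limit of the entire configuration.

\begin{proof}
Let $([x_n])$ have the profile $\tau$, and let $[y_0]$ be given. Extend it to a dense sequence $([y_j])_{j\ge0}$ in $\mc X\quo G$.

\step{1} Choose $g_{n,j}\in G$ with $d(x_n,g_{n,j}y_j)\le d([x_n],[y_j])+1/n$, and set $\eta_n:=(g_{n,j}y_j)_{j\ge0}$. Any two fixed entries of $\eta_n$ stay at bounded distance from each other. Applying $g_{n,0}^{-1}$, we see that the first $k$ entries form a bounded sequence in $\mc X^k\quo G$. By \textsc{OrbitHeineBorel} and a diagonal argument, we may assume that this sequence is Cauchy for every $k$.

\step{2} Equip $\mc X^{\N_0}$ with the complete $G$-invariant metric $D(\eta,\eta'):=\sup_j\min(2^{-j},d(\eta_j,\eta'_j))$. By step 1, $(\eta_n)$ is Cauchy modulo $G$. Pass to a subsequence whose consecutive distances modulo $G$ are less than $2^{-n}$. We can then choose $h_n\in G$ recursively with $D(h_n\eta_n,h_{n+1}\eta_{n+1})<2^{-n}$. Thus $h_ng_{n,j}y_j\to z_j\in[y_j]$ for every $j$, and $d(h_nx_n,z_j)\to\tau([y_j])$. In particular, $(h_nx_n)$ is bounded. Along a further subsequence it has a profile $\sigma$ on $\mc X$, and
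\begin{equation}\label{eq:lift}
\sigma(z_j)=\tau([y_j])\quad\text{for all }j\,,\qquad\sigma(x)\ge\tau([x])\quad\text{for all }x\in\mc X\,.
\end{equation}

\step{3} If $([x_n])$ does not converge, then $\tau$ has no zero, so neither has $\sigma$. \textsc{Dominance} for $\mc X$ gives $x$ with $d(x,\cdot)\le\sigma$ and $d(x,z_0)<\sigma(z_0)$. Hence
\begin{equation*}
d([x],[y_j])\le d(x,z_j)\le\tau([y_j])
\end{equation*}
for all $j$, and the last inequality is strict for $j=0$. By density, $d([x],\cdot)\le\tau$ on $\mc X\quo G$. This is \textsc{Dominance}, and Corollary \ref{cor:slln} applies.
\end{proof}

A \emph{weak convergence} in the sense of \cite[Definition 2.1]{jaffe24} assigns limits to certain sequences, consistently with passing to subsequences, such that the following hold. Bounded sequences have weakly convergent subsequences. If $q$ is the weak limit of $(q_n)$, then $d(q,y)\le\liminf d(q_n,y)$ for all $y$. If moreover $d(q_n,y)\to d(q,y)$ for one $y$, then $q_n\to q$.

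\begin{corollary}\label{cor:weak}
Let $\mc X$ be a separable Hadamard space and assume \textsc{OrbitHeineBorel}. Then $\mc X\quo G$ admits a weak convergence.
\end{corollary}

\begin{proof}
Given a profile $\tau$ on $\mc X\quo G$, construct $\sigma$ as above and let $x$ minimize it. By \eqref{eq:center} for $\sigma$, \eqref{eq:lift}, and density,
\begin{equation*}
\tau^2\ge\tau([x])^2+d([x],\cdot)^2\,.
\end{equation*}
So $[x]$ is the only minimizer of $\tau$. Declare it to be the weak limit of all sequences with profile $\tau$. Bounded sequences have subsequences with a profile, and the displayed inequality gives the other two properties.
\end{proof}

\begin{example}\label{exa:spaces}
By Remark \ref{rem:dominance}, Lemma \ref{lmm:rpc}, and Theorem \ref{thm:orbit}, the following spaces obey the strong law for $1<p<\infty$ and $k\in\N$.
\begin{enumerate}[label=(\roman*)]
\item $L^p([0,1]^k)\quo\Aut(\lambda)$, and the orbit space of any closed convex invariant subset. Symmetric $[0,1]$-valued kernels give the graphons with the metric $\delta_p$, and Corollary \ref{cor:weak} applies to $\delta_2$. All symmetric kernels in $L^2([0,1]^2)$ give the gauged measure spaces with the Gromov--Wasserstein distance \cite{sturm12}.
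\item $\ell^p(\N^k)\quo S_\infty$, the countable weighted hypernetworks up to relabeling.
\item $\mc H^{\otimes k}\quo O(\mc H)$, the Hilbert--Schmidt tensors up to a change of orthonormal basis.
\end{enumerate}
\end{example}

\section{Orbit Spaces without a Consistent Estimator}\label{sec:none}

\begin{theorem}\label{thm:dichotomy}
Let $\mc H$ be a separable real Hilbert space and $G$ a subgroup of $O(\mc H)$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $G$ is Roelcke precompact.
\item For every continuous isometric action of $G$ on a separable Hadamard space $\mc X$, the space $\mc X\quo G$ obeys the strong law.
\item For every such action, $\mc X\quo G$ admits a consistent estimator.
\end{enumerate}
\end{theorem}

We need some notation. Let $\mc S$ be the set of nonempty finite words over $\N_0$, and let $|s|$ be the length of $s$. For $\beta\in\N_0^\N$, write $\beta|k:=(\beta_1,\dots,\beta_k)$. Call $\beta$ a \emph{branch} of $T\subset\mc S$ if $\beta|k\in T$ for all $k$. We will build distributions $\mu_T$ whose means correspond to the branches of $T$, while a finite sample carries information on essentially finitely many words. Lemma \ref{lmm:tree} (appendix) shows that such a family defeats every estimator.

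\begin{proof}
Remark \ref{rem:dominance}, Lemma \ref{lmm:rpc}, and Theorem \ref{thm:orbit} show that (i) implies (ii). By Remark \ref{rem:weaker}, (ii) implies (iii). Now assume that $G$ is not Roelcke precompact. We refute (iii) in four steps:
\begin{enumerate}
\item Encode sequences $\beta$ as orbits in a Hilbert space.
\item Minimize a Fréchet function over the convex hull of these orbits.
\item Build a Hadamard space in which all means lie in that hull.
\item Apply Lemma \ref{lmm:tree}.
\end{enumerate}

\step{1} There are $m\in\N$, a unit vector $x\in\mc H^m$, and $\delta\in(0,1]$ such that $U:=\{g\mid\|gx-x\|<\delta\}$ satisfies $UEU\ne G$ for all finite $E$. As $U=U^{-1}$, we can choose $h_0,h_1,\ldots\in G$ with $h_j\notin Uh_iU$ for $i\ne j$. If $g$ and $h_j^{-1}gh_i$ both lie in $U$, then $h_j\in Uh_iU$. Therefore
\begin{equation}\label{eq:sep}
\max\bigl(\|gx-x\|,\|gh_ix-h_jx\|\bigr)\ge\delta\qquad\text{for all }g\in G,\ i\ne j\,.
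\end{equation}
Let $\mc Z:=\ell^2(\N_0;\mc H^m)\oplus\ell^2(\mc S)$. We write $p_k$ and $p_s$ for the coordinates of $p\in\mc Z$ in the two summands, and $(e_s)$ for the standard basis of $\ell^2(\mc S)$. Let $G$ act diagonally on the first summand and trivially on the second. With $c_k:=4^{-k}$, define $z(\beta):=(\xi(\beta),\ell(\beta))$ by
\begin{equation*}
\xi(\beta):=(c_0x,\ c_1h_{\beta_1}x,\ c_2h_{\beta_2}x,\ \dots)\,,\qquad\ell(\beta):=\frac\delta4\sum_{k\ge1}c_ke_{\beta|k}\,.
\end{equation*}
The map $z$ is continuous for the product topology, $\|z(\beta)\|\le2$, and $L:=\|\ell(\beta)\|$ does not depend on $\beta$. If $\beta$ and $\beta'$ first differ at position $k$, then \eqref{eq:sep} and a direct computation give, for all $g,g'\in G$,
\begin{equation}\label{eq:code}
\|g\xi(\beta)-g'\xi(\beta')\|^2\ge\delta^2c_k^2\,,\qquad\|\ell(\beta)-\ell(\beta')\|^2=\tfrac2{15}\delta^2c_k^2\,.
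\end{equation}
Let $C$ be the closed convex hull of all points $gz(\beta)$. It is $G$-invariant.

\step{2} Fix $w_s>0$ with $\sum_{s\in\mc S}w_s=1/2$. For $T\subset\mc S$, define a probability measure $\nu_T$ on $\mc Z$ as follows. For each $k\ge0$, put mass $2^{-k-2}$ on the vector whose $k$-th coordinate is $2^{3-k}x$ and whose other coordinates vanish. For each $s\in\mc S$, put mass $w_s$ on $0$ if $s\in T$, and on $-w_se_s$ otherwise. The support of $\nu_T$ is compact and lies in the ball of radius $8$. Its Fréchet function is the continuous function
\begin{align*}
\Phi(p)&:=\int\Bigl(\inf_{g}\|p-gy\|^2-\|y\|^2\Bigr)\nu_T(\dl y)\\
&=\|p\|^2-4\sum_{k\ge0}c_k\sup_g\ip{p_k}{gx}+2\sum_{s\notin T}w_s^2p_s\,.
\end{align*}
Set $\Phi_*:=L^2-3\sum_kc_k^2$ and $\Psi(\beta):=2\sum_{s\notin T}w_s^2\ell(\beta)_s$. Then $\Phi(z(\beta))=\Phi_*+\Psi(\beta)$. The function $\Psi$ is continuous and nonnegative, and it vanishes exactly at the branches of $T$.

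Write a finite convex combination of points $gz(\beta)$ as $p=\E[Z]$, where $Z=(\xi,\ell)=gz(\beta)$ with random $(g,\beta)$. Let $\Var Z:=\E\|Z-\E Z\|^2$ and $r_k:=\|p_k\|$. Then $\Var\xi=\sum_k(c_k^2-r_k^2)$, and
\begin{equation*}
\|p_k\|^2-4c_k\sup_g\ip{p_k}{gx}\ge r_k^2-4c_kr_k\ge-3c_k^2+(c_k^2-r_k^2)\,.
\end{equation*}
Moreover, $\|\E\ell\|^2=L^2-\Var\ell$. Applying \eqref{eq:code} to two independent copies of $Z$ shows $\Var\ell\le\frac12\Var\xi$. Altogether,
\begin{equation}\label{eq:var}
\Phi(p)\ge\Phi_*+\Var\xi-\Var\ell+\E[\Psi(\beta)]\ge\Phi_*+\E\Bigl[\tfrac13\|Z-p\|^2+\Psi(\beta)\Bigr]\,.
\end{equation}
Hence $\Phi\ge\Phi_*$ on $C$.

Suppose $p\in C$ and $\Phi(p)=\Phi_*$. Approximating $p$ by finite convex combinations and using \eqref{eq:var}, we find $g_n$ and $\beta^n$ with $g_nz(\beta^n)\to p$ and $\Psi(\beta^n)\to0$. By \eqref{eq:code}, $\beta^n|k$ is eventually constant for each $k$. So $\beta^n$ converges to some $\beta$ with $\Psi(\beta)=0$ and $[p]=[z(\beta)]$. Consequently, if $T$ has exactly one branch $\beta$, then $[z(\beta)]$ is the only minimizer of $\Phi$ on $C\quo G$.

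\step{3} Let $\mc X$ consist of three copies of the Hilbert space $\mc Z\oplus\R$, called pages, glued along $C=C\times\{0\}$. The distance between points $q,y$ of different pages is $\inf_{c\in C}(\|q-c\|+\|c-y\|)$. Gluing $\mathrm{CAT}(0)$ spaces along a common complete convex subset yields a $\mathrm{CAT}(0)$ space \cite[Theorem II.11.3]{bridson99}. So $\mc X$ is a separable Hadamard space, and $G$ acts on it page by page, continuously and isometrically. Place a copy of $\frac13\nu_T$ at height $20$ in each page, and let $\mu_T$ be the image of their sum in $\mc X\quo G$.

Let $q$ lie in one of the pages, let $p$ be its projection onto $C$, and set $t:=\|q-p\|$. For $y\in\mc Z$ with $\|y\|\le8$, the function $\psi_y(c):=(20^2+\|c-y\|^2)^{1/2}$ is $\frac12$-Lipschitz on $C$. Also $\|q-c\|\ge\max(t,\|p-c\|)$ for $c\in C$. So the copies of $(y,20)$ in the two other pages are at distance
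\begin{equation*}
\inf_{c\in C}\bigl(\|q-c\|+\psi_y(c)\bigr)\ge\psi_y(p)+\tfrac t2
\end{equation*}
from $q$. The copy in the page of $q$ is at distance at least $\psi_y(p)-t$. These bounds hold for every $gy$ in place of $y$. With $a:=\inf_g\psi_{gy}(p)$, the three squared distances in $\mc X\quo G$ therefore sum to at least
\begin{equation*}
a^2-2at+2\bigl(a+\tfrac t2\bigr)^2=3a^2+\tfrac12t^2\,.
\end{equation*}
Thus $F_{\mu_T}([q])\ge F_{\mu_T}([p])+t^2/6$. On $C$, the function $F_{\mu_T}$ equals $\Phi$ up to a constant. So the Fréchet means of $\mu_T$ are exactly the minimizers of $\Phi$ on $C\quo G$.

\step{4} The measures $\mu_T$ have compact support and satisfy condition (a) of Lemma \ref{lmm:tree} by construction. Steps 2 and 3 give (b), and \eqref{eq:code} gives (c) with $\eta=\delta/4$. Hence $\mc X\quo G$ admits no consistent estimator.
\end{proof}

For locally compact groups, no gluing is needed.

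\begin{theorem}\label{thm:lc}
Let $G$ be a locally compact, second countable Hausdorff group that acts on $\mc H_G:=\ell^2(\N;L^2(G))$ by left translation. If $G$ is compact, $\mc H_G\quo G$ obeys the strong law. Otherwise it admits no consistent estimator.
\end{theorem}

\begin{proof}
The compact case follows from Theorem \ref{thm:orbit}. Let $G$ be non-compact, with identity $e$.

\step{1} For every closed $E\subsetneq G$ there are $u,v\in\mc H_G$ such that $\ip u{gv}\le0$ for all $g$, with equality exactly on $E$. Indeed, write $G\setminus E=\bigcup_{r\in\N}U_rV_r^{-1}$ with relatively compact open sets $U_r,V_r$. The set $U_r\cap gV_r$ has positive Haar measure if and only if $g\in U_rV_r^{-1}$. So we may take $u=(t_r\mathbf 1_{U_r})_r$ and $v=(-t_r\mathbf 1_{V_r})_r$ with small $t_r>0$.

\step{2} Let $U$ be a relatively compact, symmetric, open neighborhood of $e$. For $|t|\ge2$, let $t^-$ be the word $t$ without its last letter. We choose $a_s\in G$, $s\in\mc S$, such that, with $b_t:=a_{t^-}^{-1}a_t$,
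\begin{itemize}
\item $a_s^{-1}a_t\notin U$ for $s\ne t$,
\item every compact set contains $b_t$ for only finitely many $t$,
\item if $|t|=|t'|=|s|+1$ and $a_s^{-1}a_t=b_{t'}$, then $t=t'$ and $s=t^-$.
\end{itemize}
To do so, enumerate $\mc S$ with $t^-$ before $t$ and choose recursively, keeping the $n$-th $b_t$ outside the $n$-th set of a compact exhaustion. As the $a_s$ are distinct, a violation of the third property would involve four distinct words, and any three of their elements determine the fourth. So each step only has to avoid a compact set. The sets $E_k:=\{a_s\mid|s|=k\}$ and $E_k':=\{b_t\mid|t|=k+1\}$ are closed.

\step{3} Let $I$ be the disjoint union of $\N_0$ and $\mc S$. Consider the following constraints on $\mathbf g=(g_i)_{i\in I}$, for $k\ge1$ and $s\in\mc S$:
\begin{equation*}
g_0^{-1}g_k\in E_k\,,\qquad g_k^{-1}g_{k+1}\in E_k'\,,\qquad g_0^{-1}g_s\in\{a_s\}\,,\qquad g_s^{-1}g_{|s|}\in G\setminus U\,.
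\end{equation*}
Split $\mc H_G$ into countably many orthogonal copies of itself. We define vectors $y_i$, $i\in I$, one copy at a time. Each constraint $g_i^{-1}g_j\in E$ receives its own copy, in which $y_i$ and $y_j$ are the vectors $u$ and $v$ of step 1. Next, choose a relatively compact open $V\ni e$ with $a_{(1)}\notin VV^{-1}a_{(0)}VV^{-1}$. Give $y_0$ the component $(\mathbf 1_V,0,\dots)$ in one further copy, and give $y_1$ the same component in another. All remaining components are zero. Rescale the copies so that $\sum_i\|y_i\|^2<\infty$. Then $y_i\ne0$. For $i\ne j$ we have $\ip{g_iy_i}{g_jy_j}\le0$, with equality unless a constraint between $i$ and $j$ is violated.

Fix $w_i>0$ with $\sum_{i\in I}w_i=1$, and let $I_T:=I\setminus T$. Let $\mu_T$ put mass $w_i$ on $[y_i]$ for $i\in I_T$ and the remaining mass on $[0]$. For $\mathbf g\in G^{I_T}$, set $p(\mathbf g):=\sum_{i\in I_T}w_ig_iy_i$. Then
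\begin{equation*}
\|p(\mathbf g)\|^2\le R_T^2:=\sum_{i\in I_T}w_i^2\|y_i\|^2\,,
\end{equation*}
with equality if and only if all constraints within $I_T$ hold. Call such $\mathbf g$ feasible. By step 2, the feasible $\mathbf g$ with $g_0=e$ are given by $g_s=a_s$ and $g_k=a_{\beta|k}$, where $\beta$ is a branch of $T$.

\step{4} Let $T$ have exactly one branch. With $o=[0]$,
\begin{equation*}
F_{\mu_T}([q])=\inf_{\mathbf g}\bigl(\|q-p(\mathbf g)\|^2-\|p(\mathbf g)\|^2\bigr)\,.
\end{equation*}
So the minimum is $-R_T^2$, and it is attained at $[p(\mathbf g)]$ for feasible $\mathbf g$. Conversely, if $[q]$ is a mean, then
\begin{equation*}
\Delta(\mathbf g):=\|q-p(\mathbf g)\|^2+R_T^2-\|p(\mathbf g)\|^2=2\sum_{i\in I_T}w_i\Bigl(\sup_{h\in G}\ip q{hy_i}-\ip q{g_iy_i}\Bigr)\,.
\end{equation*}
Take $\mathbf g^n$ with $\Delta(\mathbf g^n)\to0$. Replacing the single entry $g_i^n$ by $g_i^m$ gives a configuration with $\Delta\le\Delta(\mathbf g^n)+\Delta(\mathbf g^m)$. Since $\|q-p(\cdot)\|^2\le\Delta$, it follows that $(g_i^ny_i)_n$ is Cauchy. As $\ip{y_i}{gy_i}\to0$ when $g$ leaves all compact sets, $(g_i^n)_n$ is relatively compact. A diagonal subsequence converges to some $\mathbf g$ for which every term of the sum vanishes. So $\mathbf g$ is feasible and $q=p(\mathbf g)$. Thus $\mu_T$ has exactly one mean.

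Finally, compare two such means whose branches start with $0$ and $1$, both represented with $g_0=e$. No $g$ satisfies both $g\in VV^{-1}$ and $a_{(1)}^{-1}ga_{(0)}\in VV^{-1}$. So after any translation of the first mean, the two are orthogonal in one of the two extra copies. Their distance is therefore at least a fixed positive constant. Lemma \ref{lmm:tree} applies.
\end{proof}

\section{Strong Laws for Unlabeled Networks}\label{sec:net}

Let $\mc W$ be the orbit space of the symmetric kernels in $L^2([0,1]^2)$ under $\Aut(\lambda)$. Let $W$ be a jointly measurable random symmetric kernel with values in $[0,1]$ and $\gamma:=\E[\iint W]>0$. By Example \ref{exa:spaces}, the Fréchet mean set $M$ of $[W]$ is nonempty and compact. In practice one observes finite graphs and not copies of $W$.

Let $W_i$ be copies of $W$ and let $U_{iu}$ be uniform on $[0,1]$, all independent. Let $N=N_n\in\N$ and $\rho=\rho_n\in(0,1]$. Define $N\times N$ matrices by $P_i(u,v):=W_i(U_{iu},U_{iv})$ for $u\ne v$ and $P_i(u,u):=0$. Given these, let $A_1,\dots,A_n$ be adjacency matrices of graphs in which all edges appear independently with probabilities $\rho P_i(u,v)$. We identify matrices with step functions on $[0,1]^2$ and write $A^\pi$ for $A$ relabeled by a permutation $\pi$. The rescaled empirical Fréchet mean set is
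\begin{equation*}
\hat M_n:=\Bigl\{[B/\rho]\Bigm|B\text{ minimizes }\sum_{i=1}^n\min_\pi\|B-A_i^\pi\|^2\text{ among symmetric }N\times N\text{ matrices}\Bigr\}\,.
\end{equation*}

\begin{theorem}\label{thm:network}
Assume $n\rho\to\infty$ and $N\rho\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $N\rho^2\to\infty$, then $d_\subset(\hat M_n,M)\to0$ almost surely.
\item Otherwise, $d_\subset(\hat M_n,M)$ does not tend to $0$ in probability.
\end{enumerate}
\end{theorem}

So the average degree has to grow faster than $\sqrt N$, however many graphs are observed. Below this scale, the alignment assembles a spurious pattern from the noise. The exponent $1/2$ is also known to be critical for the largest overlap of two independent Erdős--Rényi graphs \cite{ding24}.

\begin{proof}
\step{1} For $\pi=(\pi_1,\dots,\pi_n)$, set
\begin{equation*}
B_\pi:=\frac1{n\rho}\sum_{i=1}^nA_i^{\pi_i}\,,\qquad P_\pi:=\frac1n\sum_{i=1}^nP_i^{\pi_i}\,.
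\end{equation*}
Minimizing first over $B$ shows that $\hat M_n$ consists of the classes $[B_\pi]$ of maximal norm. With $o=[0]$, we have $F([q])=\|q\|^2-2\E[\sup_g\ip q{gW}]$. Fix a mean $[q]$. Minimizing $F([tq])$ over $t\ge0$ gives
\begin{equation*}
\|q\|^2=\E\Bigl[\sup_g\ip q{gW}\Bigr]=-\min F=:R^2\,.
\end{equation*}
In particular, all means have norm $R$.

For a fixed kernel, the sampled matrix sorted by its uniform variables converges to the kernel in $L^1$ almost surely as $N\to\infty$ \cite[Theorem 2.14(a)]{borgs19}. By boundedness it converges in $L^2$. Now $P_i$ is also a sample from $gW_i$, with uniform variables $gU_{iu}$. Using a countable dense set of $g$, we see that the uniformly bounded variables
\begin{equation*}
e_i^N:=d([P_i],[W_i])+\Bigl(\sup_g\ip q{gW_i}-\max_{\pi_i}\ip q{P_i^{\pi_i}}\Bigr)_+
\end{equation*}
tend to $0$ almost surely as $N\to\infty$. Apply the usual strong law to $\sup_{N\ge N_0}e_i^N$ and let $N_0\to\infty$. This gives $\frac1n\sum_ie_i^{N_n}\to0$. So almost surely $\mu_n:=\frac1n\sum_i\delta_{[P_i]}$ converges weakly to the law of $[W]$, and
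\begin{equation}\label{eq:signal}
\liminf_{n\to\infty}\max_\pi\ip q{P_\pi}\ge R^2\,.
\end{equation}

\step{2} Assume $N\rho^2\to\infty$. The bound of Lemma \ref{lmm:noise} (appendix) tends to $0$: its second term is $O(N^{-1/2}\log N)$ if $\rho\ge N^{-1/4}$, and $O(1/(N\rho^2))$ otherwise. By the Borel--Cantelli lemma, $\max_\pi\|B_\pi-P_\pi\|\to0$ almost surely. Let $\hat\pi$ be any maximizer of $\|B_\pi\|$. As $\|P_\pi\|^2\ge2\ip q{P_\pi}-R^2$, \eqref{eq:signal} yields $\liminf\|P_{\hat\pi}\|\ge R$. Furthermore,
\begin{equation*}
F_{\mu_n}([P_{\hat\pi}])\le\frac1n\sum_{i=1}^n\bigl(\|P_{\hat\pi}-P_i^{\hat\pi_i}\|^2-\|P_i\|^2\bigr)=-\|P_{\hat\pi}\|^2\,.
\end{equation*}
So \eqref{eq:near} holds. By Theorems \ref{thm:orbit} and \ref{thm:det}, the distance of $[P_{\hat\pi}]$ from $M$ tends to $0$, and hence so does that of $[B_{\hat\pi}]$. This proves (i).

\step{3} For (ii), pass to a subsequence with $N\rho^2\le C$. Then $\rho\to0$. Relabel the graphs, as a function of $P_1,\dots,P_n$, so that the maximum in \eqref{eq:signal} is attained at $\pi=\mathrm{id}$. Set $b:=\lfloor1/(4\rho)\rfloor=o(N)$. Cut the vertices into $K:=\lfloor N/b\rfloor$ consecutive blocks $V_1,\dots,V_K$ of size $b$ and one remainder block. Let $q_n$ be $q$ averaged over products of blocks. Then $q_n\to q$ in $L^2$. Given the $P_i$, the variable $\ip{q_n}{B_{\mathrm{id}}-P_{\mathrm{id}}}$ is centered with variance at most $2R^2/(N^2n\rho)$. So for all $\pi$ that only permute within blocks,
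\begin{equation}\label{eq:blocks}
\ip{q_n}{B_\pi}=\ip{q_n}{B_{\mathrm{id}}}\ge R^2-o_{\mathbb P}(1)\,.
\end{equation}

Sort the pairs $\{V_j,V_{j'}\}$, $j\ne j'$, into $K$ classes according to $j+j'$ modulo $K$. The pairs in one class are disjoint. By step 1, $\sum_i\sum_{u<v}P_i(u,v)=(\gamma/2+o(1))nN^2$, and only $o(N^2)$ vertex pairs belong to no class. So eventually some class carries at least $\gamma nNb/3$ of this sum. Fix such a class as a function of the $P_i$.

Call an edge of $A_i$ between two paired blocks \emph{isolated} if it meets no other edge of $A_i$ between these blocks. Let $m_i\le N/2$ be the number of isolated edges. Given the $P_i$, the $m_i$ are independent, and a vertex pair $uv$ of the class is an isolated edge with probability at least $\rho P_i(u,v)(1-2b\rho)\ge\rho P_i(u,v)/2$. As $b\rho\to1/4$, Chebyshev's inequality gives $\sum_im_i\ge\gamma nN/30$ with probability tending to $1$.

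\step{4} Let $S$ be $\sqrt N$ times the adjacency matrix of the matching that joins the $l$-th vertices of paired blocks, for $l=1,\dots,b$. Then $\|S\|\le1$. Its support has measure at most $1/N$, so $\ip{q_n}S\to0$. Permute each graph within blocks so that its isolated edges lie on this matching. With probability tending to $1$, the resulting $\pi$ satisfies
\begin{equation*}
\ip S{B_\pi}\ge\frac{2\sqrt N}{N^2n\rho}\sum_{i=1}^nm_i\ge\frac\gamma{15\sqrt C}=:t\,.
\end{equation*}
Together with \eqref{eq:blocks}, this gives
\begin{equation*}
\|B_\pi\|^2\ge2\ip{q_n+tS}{B_\pi}-\|q_n+tS\|^2\ge R^2+t^2-o_{\mathbb P}(1)\,.
\end{equation*}
All elements of $\hat M_n$ have norm at least $\|B_\pi\|$, and all elements of $M$ have norm $R$. The norm is $1$-Lipschitz on $\mc W$, so (ii) follows.
\end{proof}

\appendix
\section{Auxiliary Results}\label{sec:aux}

The first lemma is a diagonal argument of the kind used for untestable hypotheses \cite{dembo94}. Trees with a unique branch are a standard source of complexity in descriptive set theory \cite{kechris95}.

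\begin{lemma}\label{lmm:tree}
Let $\mu_T$, $T\subset\mc S$, be compactly supported probability measures on a Polish space $\mc Q$. Assume:
\begin{enumerate}[label=(\alph*)]
\item There are summable $w_s\ge0$ with $|\mu_T(B)-\mu_{T'}(B)|\le\sum_{s\in T\triangle T'}w_s$ for all $T,T'$ and all Borel sets $B$.
\item If $T$ has exactly one branch, then $\mu_T$ has exactly one Fréchet mean $m_T$.
\item There is $\eta>0$ with $d(m_T,m_{T'})\ge\eta$ whenever $T$ and $T'$ have unique branches that start with $0$ and $1$, respectively.
\end{enumerate}
Then $\mc Q$ admits no consistent estimator.
\end{lemma}

\begin{proof}
Suppose that $(\hat m_n)$ is consistent. Let $L$ be the set of all $m_T$ whose branch starts with $1$. Let $\varphi_n(T)$ be the probability under $\mu_T^{\otimes n}$ that $d(\hat m_n,L)<\eta/2$. If $T$ has exactly one branch $\beta$ and $\beta_1\in\{0,1\}$, then $\varphi_n(T)\to\beta_1$.

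We construct finite sets $T_k\subset D_k\subset\mc S$ and words $\sigma_k$, starting from $T_0=D_0=\{(0),(1)\}$ and $\sigma_0=(0)$. At stage $k$, choose $j_k$ such that no word of $D_k$ starts with $(1,j_k)$. Let $T_k'$ consist of $T_k$ and all initial words of $(1,j_k,0,0,\dots)$. This sequence is the only branch of $T_k'$. So there is $n_k>k$ with $\varphi_{n_k}(T_k')\ge3/4$. Choose a finite set $D_k'\supseteq D_k\cup\{(1,j_k)\}$ with $n_k\sum_{s\notin D_k'}w_s\le1/4$. Append a letter to $\sigma_k$ to obtain a word $\sigma_{k+1}\notin D_k'$, and set
\begin{equation*}
D_{k+1}:=D_k'\cup\{\sigma_{k+1}\}\,,\qquad T_{k+1}:=(T_k'\cap D_k')\cup\{\sigma_{k+1}\}\,.
\end{equation*}
Then $T_{k+1}\cap D_k=T_k$. Hence $T:=\bigcup_kT_k$ agrees with $T_k'$ on $D_k'$, and (a) gives $\varphi_{n_k}(T)\ge1/2$ for all $k$.

The words of $T$ that start with $0$ are the $\sigma_k$. As the $j_k$ are distinct, only finitely many words of $T$ start with any given $(1,j)$. So $T$ has exactly one branch, and it starts with $0$. Thus $\varphi_n(T)\to0$, a contradiction.
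\end{proof}

\begin{lemma}\label{lmm:noise}
In the setting of section \ref{sec:net}, let $n\rho\ge1$ and $N\ge2$. With probability at least $1-N^{-nN}$,
\begin{equation*}
\max_\pi\|B_\pi-P_\pi\|^2\le\frac{272}{n\rho}+\frac{8\log N}{\kappa N\rho^2}\,,\qquad\text{where }\kappa:=\max\Bigl(\frac14,\ \log\frac1\rho-1\Bigr)\,.
\end{equation*}
\end{lemma}

\begin{proof}
Condition on the $P_i$ and fix $\pi$. The variables $\xi_{uv}:=\rho(B_\pi-P_\pi)(u,v)$, $u<v$, are independent. Each is an average of $n$ independent centered variables that are bounded by $1$ and have variance at most $\rho$. Bennett's inequality gives $\mathbb P(|\xi_{uv}|>t)\le2e^{-nJ(t)}$, where
\begin{equation*}
J(t):=(\rho+t)\log(1+t/\rho)-t=t^2\int_0^1\frac{1-r}{\rho+rt}\,\dl r\,.
\end{equation*}
Thus $J(t)\ge t^2/(2(\rho+t))$, and $J(t)\ge J(1)t^2\ge\kappa t^2$ for $t\le1$. With $\theta:=n\kappa/2$,
\begin{align*}
\E\bigl[e^{\theta\xi_{uv}^2}\bigr]&\le1+4\theta\int_0^1te^{-nJ(t)/2}\,\dl t\le1+4\theta\int_0^\infty t\bigl(e^{-nt^2/(8\rho)}+e^{-nt/8}\bigr)\dl t\\
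&=1+4\theta\Bigl(\frac{4\rho}n+\frac{64}{n^2}\Bigr)\le e^{272\theta\rho/n}\,.
\end{align*}
By Markov's inequality, $\sum_{u<v}\xi_{uv}^2\le136N^2\rho/n+2nN\log(N)/\theta$ except with probability $N^{-2nN}$. There are at most $N^{nN}$ choices of $\pi$, and $\|B_\pi-P_\pi\|^2=2(N\rho)^{-2}\sum_{u<v}\xi_{uv}^2$. A union bound completes the proof.
\end{proof}

\end{document}
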